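# The Degree of a Hidden Markov Process: When the Observation Entropy Is Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden Markov process can be generated by many latent chains, each with at least as much entropy as the observations. The two entropies agree exactly when the observation map is finite-to-one. The least multiplicity of such a map is the *degree* of the process. Boyle and Petersen asked how to determine the degree and how to construct a chain attaining it. We answer both questions. The degree is finite if and only if the decay rates of the probabilities of periodic words generate a finitely generated group. It then equals the least nonzero rank of an observable operator. A second characterization, through Hadamard inverses, gives an algorithm for models with algebraic probabilities. It computes the degree and, when this is finite, an optimal latent chain and a closed formula for the entropy rate.

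## 1 Introduction

Zamboni et al. (2024) propose to explore a partially observable system by using the entropy of the observations as a substitute for the entropy of the latent states. They judge the substitution through the observation matrix: its largest singular value, its Hadamard inverse, and a conditional entropy. In their setting the latent model is given, and the agent chooses a policy.

The same substitution matters when the observed process is given and the latent model is ours to choose. The entropy rate of a Markov chain is a finite sum, whereas no such general formula is known for a function of a chain (Blackwell, 1957). A latent model with no entropy gap would supply one. Marcus et al. (1984) showed that Blackwell's example has no such model. This leaves the following question.

> *Which hidden Markov processes have a latent model with no entropy gap, and how can the best one be found?*

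Boyle and Petersen (2011, Problem 2.5) pose it as the problem of determining the *degree* of a hidden Markov measure and constructing a Markov measure that realizes it. To our knowledge it has remained open. The difficulty is that the model sought may be much larger than the given one, with an unrelated graph.

We solve the problem by studying the *observable operators* of the process, which do not depend on the latent model. Their largest singular values give a complete criterion. A conditional entropy identity produces the dominant direction needed to prove it. Hadamard inverses make the criterion decidable. Similar quantities appear in Zamboni et al., but we use none of their inequalities.

**Contributions.**

- Section 3 shows that the entropy gap can always be made small, and can be made zero exactly when the degree is finite.
- Section 4 characterizes finite degree in two ways and identifies its value, for arbitrary real probabilities.
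- Section 5 gives an algorithm that computes the degree and a model attaining it, for algebraic probabilities.
- Section 6 works through examples, including a broad class of noisy sensors for which the gap cannot be closed.

## 2 Preliminaries

**Notation.** Let $\mathcal X$ be a finite alphabet. For matrices $N_x$ indexed by letters, $N_w$ is their product along the word $w$. The norm $\|\cdot\|$ is the largest singular value. The letter $C$ denotes positive constants that do not depend on the words or exponents being varied.

The *Hadamard inverse* $f^{\circ-1}$ of a function or matrix inverts its nonzero values and keeps its zeros. A square matrix is *monomial* if every row and column has exactly one nonzero entry. It is *proximal* if it has a simple nonzero eigenvalue of larger modulus than all the others. Proximality is an open condition, satisfied by rank-one matrices with nonzero trace. A nonempty word is *unbordered* if two distinct occurrences of it can never overlap.

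**Presentations.** A *weighted graph* is a finite directed multigraph whose edges carry a letter and a positive weight. The weight of a path is the product of its edge weights. We write $N_x(s,s')$ for the total weight of the edges from $s$ to $s'$ labeled $x$. A *diamond* is a pair of distinct paths with the same endpoints and the same label.

Suppose the graph is strongly connected, with vertex set $\mathcal S$, and the weights leaving each vertex sum to one. Its stationary random walk gives an edge process $(S_t)$ and a label process $(X_t)$. The law $\nu$ of the latter is a *hidden Markov measure*, and the graph is a *presentation* of $\nu$. The probability of a word is $\nu(w)=\mu N_w\mathbf 1$, where $\mu$ is the stationary distribution. The measure $\nu$ is ergodic, so
$$\frac1k\sum_{j<k}\sum_{|w|=j}\nu(uwv)\longrightarrow \nu(u)\nu(v). \tag{1}$$

**Observable operators.** Let $K\subset\mathbb R$ be the field generated by the weights of a given presentation. Linear algebra over $K$ produces a representation $\nu(w)=\alpha M_w\beta$ of least dimension $n\le|\mathcal S|$. It is unique up to conjugation. It is characterized by the property that the rows $\alpha M_u$ and the columns $M_v\beta$ both span (Heller, 1965; Berstel and Reutenauer, 2011). We call the $M_w$ the *observable operators*.

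There are therefore words $u_i,v_j$ and invertible matrices $U,V$ with
$$UM_wV=\big(\nu(u_iwv_j)\big)_{i,j\le n}. \tag{2}$$
For any presentation $N$ of $\nu$, the right side has the form $U'N_wV'$ with $U',V'$ fixed. Hence $\operatorname{rank}M_w\le\operatorname{rank}N_w$, and every linear relation among the $N_w$ holds among the $M_w$. In particular, every eigenvalue of $M_w$ is an eigenvalue of $N_w$.

**Series.** A function $f$ from words to a field is *rational* if it has the form $f(w)=aB_wb$, that is, if a weighted automaton computes it. Rational series are effectively closed under sums and pointwise products. A series is *unambiguous* if it is computed by an automaton with at most one accepting path per word.

If such a series is real and nonnegative, we may delete the states on no accepting path and replace all weights by their absolute values. The automaton still computes $f$, and its underlying weighted graph has no diamond.

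We use the following published results.

- **(F1)** (Bell and Smertnig, 2021). For a rational series $f$ over a field, three conditions are equivalent: $f$ is unambiguous; its nonzero values lie in a finitely generated multiplicative group; $f^{\circ-1}$ is rational.
- **(F2)** (Bell and Smertnig, 2023). Over a number field, one can decide whether a rational series is unambiguous, and if so compute an unambiguous automaton for it.
- **(F3)** (Unit equations; see Evertse et al., 2002). Let $\Lambda\le\mathbb C^*$ be finitely generated and $c_1,\dots,c_t\in\mathbb C^*$. The equation $\sum_ic_iz_i=1$ has finitely many solutions in $\Lambda^t$ in which no nonempty subsum vanishes.
- **(F4)** (Standard facts; see Borel, 1991). The Zariski closure $G$ of a nonempty semigroup in $GL_r(\mathbb C)$ is a group. Its identity component $G^\circ$ is an irreducible variety and a normal subgroup of finite index. The semigroup is dense in each coset. For every $k\ge1$, the $k$-th powers are dense in $G^\circ$. If $G$ acts irreducibly, then $G^\circ$ is reductive and has a nonempty open subset of diagonalizable matrices.

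## 3 Problem Formulation

Call a bi-infinite label sequence *doubly transitive* if every word of positive probability occurs in it infinitely often in both directions. In a presentation without diamonds, all such sequences label the same finite number $d$ of paths. This is the *degree* of the presentation. Moreover, there are a word $w$ with $\nu(w)>0$ and a position in $w$ at which the paths labeled $w$ use exactly $d$ different edges (Lind and Marcus, 1995, Section 9.1). A presentation with a diamond has degree $\infty$.

The **degree** $\deg\nu$ is the least degree of a presentation of $\nu$. This agrees with the definition of Boyle and Petersen. Indeed, higher-block recoding turns any factor map on a fully supported irreducible Markov chain of finite order into a presentation of the same degree.

The following elementary fact, proved in Appendix A, connects the degree to the entropy rates $h(S)$ and $h(X)$.

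**Proposition 3.1 (Entropy Gap).** *Every presentation satisfies $h(S)\ge h(X)$, with equality if and only if it has no diamond. For every $\nu$, the infimum of $h(S)-h(X)$ over its presentations is zero.*

Thus $\deg\nu<\infty$ says that this infimum is attained. Our answer uses two quantities determined by the observations alone, the *periodic weights* and the *least rank*:
$$\operatorname{wt}(w)=\lim_{k\to\infty}\nu(w^k)^{1/k},\qquad r=\min\{\operatorname{rank}M_w:\nu(w)>0\}.$$

## 4 A Characterization of Finite Degree

We first record three properties of the observable operators.

**Lemma 4.1 (Singular Values and Information).**

1. *We have $\nu(w)/C\le\|M_w\|\le C\nu(w)$. Hence $\operatorname{wt}(w)$ exists and is the spectral radius of $M_w$.*
2. *The $M_w$ span all complex $n\times n$ matrices.*
3. *Some sequence $M_{w_k}/\nu(w_k)$ converges to a matrix of rank one.*

*Proof.* Part 1 follows from $\nu(w)=\alpha M_w\beta$, equation (2), the inequality $\nu(uwv)\le\nu(w)$, and Gelfand's formula.

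For part 2, equations (1) and (2) give
$$\frac1k\sum_{j<k}\sum_{|w|=j}M_w\longrightarrow\beta\alpha. \tag{3}$$
A nonzero invariant space of complex rows contains some $y$ with $y\beta\neq0$, because the columns $M_v\beta$ span. By (3) it contains $\alpha$, and so it contains every row. Burnside's theorem gives the claim.

For part 3, let $\ell$ bound the lengths of the words $u_i,v_j$ in (2). Let $\eta_k$ be the entropy of $\ell$ consecutive observations given the preceding $k$. This sequence is nonincreasing and nonnegative, so
$$I\big(X_1^{\ell};X_{\ell+k+1}^{2\ell+k}\mid X_{\ell+1}^{\ell+k}\big)=\eta_k-\eta_{k+\ell}\longrightarrow0.$$
Choose middle words $w_k$ of positive probability for which the mutual information given $w_k$ tends to zero. Pinsker's inequality yields
$$\frac{\nu(u_iw_kv_j)}{\nu(w_k)}-\frac{\nu(u_iw_k)}{\nu(w_k)}\cdot\frac{\nu(w_kv_j)}{\nu(w_k)}\longrightarrow0.$$
By (2), every limit point of $M_{w_k}/\nu(w_k)$ has rank at most one. By part 1, limit points exist and are nonzero. ∎

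Next we look at the process between two occurrences of a word $m$ with $\nu(m)>0$. Take a real rank factorization $M_m=RL$, and set
$$A(u)=LM_uR,\qquad \alpha'=\alpha R,\qquad\beta'=L\beta.$$
Changing the factorization conjugates all the $A(u)$ by one matrix. Since $M_{mum}=RA(u)L$, we have
$$A(u)A(v)=A(umv),\qquad \nu(mum)=\alpha'A(u)\beta',\qquad \|A(u)\|\le C\nu(mum). \tag{4}$$
The nonzero eigenvalues of $A(u)$ are those of $M_{um}$. By Lemma 4.1, the $A(u)$ span all matrices of their size.

When $M_m$ has the least rank $r$, every $A(u)$ is zero or invertible. The nonzero ones then form a semigroup $\mathcal G\subset GL_r(\mathbb R)$ that acts irreducibly on $\mathbb C^r$. We write $G$ for its Zariski closure.

**Lemma 4.2 (Dominant Direction).** *Suppose $M_m$ has rank $r$. Then $\mathcal G\cap G^\circ$ contains a diagonalizable proximal matrix $g$ with dominant eigenvalue $\theta>0$. We can write $\lim_k(g/\theta)^k=pq$, for a real column $p$ and row $q$, so that*
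$$\alpha'p>0,\qquad q\beta'>0,\qquad qy\beta'\ge0\ \text{ and }\ qyp\ge0\quad\text{for all }y\in\mathcal G.$$

*Proof.* Write the limit in Lemma 4.1 as a column $a$ times a row $b$. By part 2 of that lemma, there are words $u,v$ with $bM_vRLM_ua\neq0$. This number is the trace of the rank-one limit of $A(uw_kv)/\nu(w_k)$. Hence $\mathcal G$ contains a proximal matrix. Some power $g_0$ of it lies in $G^\circ$. Let $P_0$ be its dominant spectral projector.

Let $\Omega\subset G^\circ$ be a nonempty open set of diagonalizable matrices. The open condition $\operatorname{tr}(P_0z)\ne0$ holds at the identity, so it holds at some $z\in\mathcal G\cap\Omega$. Then $g_0^kz$ is proximal for all large $k$. It also lies in $\Omega$ for infinitely many $k$, because the Zariski closure of every tail $\{g_0^k:k\ge k_0\}$ contains the identity. This gives $g$.

The dominant eigenvalue $\theta$ is real. By (4), $\alpha'g^k\beta'\ge|\theta|^k/C$, while $\alpha'g^k\beta'/\theta^k\to(\alpha'p)(q\beta')$. So both $\theta$ and this limit are positive. Choose signs so that $\alpha'p>0$. Letting $k\to\infty$ in $\alpha'(g/\theta)^ky\beta'\ge0$ gives $qy\beta'\ge0$. Applying this to $yg^k$ and passing to the limit gives $qyp\ge0$. ∎

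The next lemma lets us build a presentation without matching probabilities exactly.

**Lemma 4.3 (Reweighting).** *Let $N$ be a weighted graph without diamonds in which every path labeled $w$ has weight at most $C\nu(w)$. Suppose $\sum_xN_x$ has spectral radius at least one. Then some strongly connected component, with new positive weights, is a presentation of $\nu$.*

*Proof.* Every entry of $N_w$ is at most $C\nu(w)$, so the powers of $\sum_xN_x$ are bounded. Thus some component has spectral radius exactly one. Let $\xi$ be its positive right eigenvector, and multiply the weight of each edge $s\to s'$ by $\xi(s')/\xi(s)$. This is a presentation of a measure $\nu'$ with $\nu'(w)\le C\nu(w)$ for all $w$. An invariant probability measure that is absolutely continuous with respect to an ergodic one equals it. ∎

**Theorem 4.4 (Spectral Characterization).** *A hidden Markov measure has finite degree if and only if its nonzero periodic weights generate a finitely generated multiplicative group.*

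*Proof.* Suppose first that $N$ is a presentation without diamonds. Every nonzero entry of $N_w$ is the weight of a single path. Each strongly connected component of the graph of $N_w$ that has an edge is a single cycle. Otherwise two distinct closed walks of equal length at one vertex would give a diamond. Therefore:

> (5) Every nonzero eigenvalue of every $M_w$ lies in the group $\Lambda$ of complex numbers whose $|\mathcal S|!$-th power belongs to the group generated by the edge weights.

The group $\Lambda$ is finitely generated and closed under taking moduli. By Lemma 4.1 it contains all nonzero periodic weights.

Conversely, suppose that the nonzero periodic weights generate a finitely generated group $\Gamma$. Fix $m$ of rank $r$ and take $g,\theta,p,q$ from Lemma 4.2. The spectral radius of every element of $\mathcal G$ lies in $\Gamma$. Consider the nonnegative rational series
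$$f(u)=qA(u)p.$$
We claim that its nonzero values lie in $\Gamma$.

Let $y=A(u)$ and $c=f(u)>0$. The matrices $g^ky/\theta^k$ converge to a rank-one matrix with trace $c$. For large $k$, therefore, $g^ky$ has a positive dominant eigenvalue $\theta_k\in\Gamma$, and $\theta_k/\theta^k\to c$.

Work in an eigenbasis of $g$, with eigenvalues $\zeta_1,\dots,\zeta_r$, and put $\zeta_I=\prod_{i\in I}\zeta_i$. Expanding $\det(\theta_k\mathrm{Id}-g^ky)=0$ in principal minors gives
$$\sum_{\varnothing\ne I\subseteq\{1,\dots,r\}}(-1)^{|I|+1}\det(y_{I,I})\,\frac{\zeta_I^k}{\theta_k^{|I|}}=1.$$
Delete vanishing subsums until none remains. Then apply (F3) to the group generated by $\Gamma$ and the $\zeta_i$. There are only finitely many possible sets of remaining indices. Hence, for some $I\neq\varnothing$ and some $z_0\neq0$, we have $\zeta_I^k/\theta_k^{|I|}=z_0$ for infinitely many $k$. For those $k$,
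$$\Big(\frac{\theta_k}{\theta^k}\Big)^{|I|}=\frac1{|z_0|}\Big(\frac{|\zeta_I|}{\theta^{|I|}}\Big)^k.$$
The left side has a finite positive limit, which forces $|\zeta_I|=\theta^{|I|}$. So $\theta_k/\theta^k$ is constant along these $k$ and equals its limit $c$. This proves $c\in\Gamma$.

By (F1), $f$ is unambiguous. Let $N$ be the resulting weighted graph without diamonds. A path labeled $w$ extends, by paths of bounded length, to an accepting path labeled $uwv$. Its weight is thus at most $Cf(uwv)\le C\nu(w)$, by Lemma 4.1.

By (3), the Cesàro means of $\sum_{|w|=j}f(w)$ tend to $(q\beta')(\alpha'p)>0$. So $\sum_xN_x$ has spectral radius at least one. Lemma 4.3 gives a presentation of $\nu$ without diamonds. ∎

Theorem 4.4 says that largest singular values decide whether the entropy gap can be closed. It does not give the value of the degree, and it is not yet a test. For these we turn to Hadamard inverses.

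Let $K_0$ be the set of algebraic numbers in $K$. It is a number field, because $K$ is finitely generated. With $\varphi$ denoting Euler's function, put
$$\kappa=\operatorname{lcm}\{j:\varphi(j)\le n^2[K_0:\mathbb Q]\}.$$
Every root of unity of degree at most $n^2$ over $K$ has order dividing $\kappa$. For a word $m$ with $\nu(m)>0$, of any rank and possibly empty, consider two tests.

- **(T1)** The rational series $u\mapsto\det A(u)$ has a rational Hadamard inverse.
- **(T2)** Whenever $A(u)$ and $A(v)$ are invertible, $A(u)^\kappa$ and $A(v)^\kappa$ commute.

Neither test depends on the factorization of $M_m$.

A *monomial marker* is an unbordered word $m$ with $\nu(m)>0$, together with a rank factorization of $M_m$, that has two properties. Every $A(u)$ is zero or a nonnegative monomial matrix, and every entry series $u\mapsto A(u)_{ij}$ is unambiguous.

**Theorem 4.5 (Hadamard Characterization).** *The following are equivalent.*

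- *(a) $\deg\nu<\infty$.*
- *(b) Every word of positive probability passes (T1) and (T2).*
- *(c) There is a monomial marker.*

*When they hold, $\deg\nu=r$, and every monomial marker yields an explicit presentation of degree $r$.*

*Proof.* **From (a) to (b).** Let $N$ be a presentation without diamonds. A nonzero value of $\det A(u)$ is a product of nonzero eigenvalues of $M_{um}$. So (T1) follows from (5) and (F1).

For (T2), take the factorization over $K$, and suppose $y_1=A(u)$ and $y_2=A(v)$ are invertible. Let $W$ be the semigroup of words generated by $um$ and $vm$. For $w\in W$ we have $LM_w=\phi(w)L$, where $\phi(w)$ is the corresponding product of $y_1$ and $y_2$.

The supports of the matrices $N_w$, $w\in W$, form a finite semigroup $T$ of relations. Choose $e\in W$ whose support $E$ is an idempotent in the minimal ideal of $T$. Then $ETE$ is a finite group with identity $E$, say of order $t$. For $w,w'\in W$, the words $a=(ewe)^t$ and $a'=(ew'e)^t$ both have support $E$.

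We claim that $N_{eaa'e}=N_{ea'ae}$. Both matrices have support $E$. Let $(s,s')\in E$. Since $E$ equals all its powers, there is a vertex $c$ with $(s,c),(c,c),(c,s')\in E$. As there are no diamonds, both $(s,s')$ entries equal
$$N_e(s,c)\,N_a(c,c)\,N_{a'}(c,c)\,N_e(c,s').$$
This proves the claim.

The identity passes to $M$, and then to $\phi$ because $L$ has full row rank. With $b=\phi(e)$, it says that $(bzb)^t$ and $(bz'b)^t$ commute for all $z,z'\in\phi(W)$. This remains true on the Zariski closure of $\phi(W)$, which is a group. Taking $z=b^{-1}y_1b^{-1}$ and $z'=b^{-1}y_2b^{-1}$ shows that $y_1^t$ and $y_2^t$ commute.

A ratio of two eigenvalues of $y_i$ has degree at most $n^2$ over $K$. By the choice of $\kappa$, the map $z\mapsto z^t$ is injective on the spectrum of $y_i^\kappa$. Its derivative does not vanish there, so $y_i^\kappa$ is a polynomial in $y_i^{\kappa t}$. Thus $y_1^\kappa$ and $y_2^\kappa$ commute.

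**From (b) to (c).** Choose an unbordered word $m$ of rank $r$ (Lemma A.1), and take $g,\theta,q$ from Lemma 4.2. The identity in (T2) extends from $\mathcal G$ to $G$. Since $\kappa$-th powers are dense in $G^\circ$, the group $G^\circ$ is abelian. It contains $g$, so it preserves the eigenline $\mathbb Cq$.

By normality, $G^\circ$ acts by a character on each line $\mathbb Cqy$, $y\in G$. If $qy$ and $qy'$ carry the same character, then $qy'y^{-1}$ is a $\theta$-eigenvector of $g$, and the two lines coincide. Distinct lines therefore carry distinct characters and are linearly independent. By irreducibility they span, so there are exactly $r$ of them.

As $\mathcal G$ meets every coset of $G^\circ$, the lines have generators $qy_1,\dots,qy_r$ with $y_i\in\mathcal G$. Change the factorization so that these rows become the standard basis. Every nonzero $A(u)$ is now monomial.

To check signs, suppose $qy_iA(u)=c\,qy_j$. Choose $y\in\mathcal G$ with $qy_jy\beta'\ne0$. Multiplying by $y\beta'$ and using Lemma 4.2 gives $c\ge0$.

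The Hadamard inverse of a monomial matrix is its inverse transpose. Hence, for every $u$,
$$A(u)^{\circ-1}=(\det A(u))^{\circ-1}\operatorname{cof}A(u),$$
where $\operatorname{cof}$ is the cofactor matrix. By (T1), every entry on the right is a rational series. By (F1), every entry series of $A$ is unambiguous. We have found a monomial marker. If $K$ is a number field, its entries can be chosen in the real number field $K(\theta)$.

**From (c) to a presentation of degree at most $r$.** The word $m$ of a monomial marker has rank $r$. Indeed, any $w$ of positive probability occurs in some $u$ with $\nu(mum)>0$. Then $A(u)$ is invertible, so $\operatorname{rank}M_w\ge\operatorname{rank}M_m$.

Let $F$ be the regular language of words not containing $m$. For $i,j\le r$, consider the series with value $A(u)_{ij}$ at $um$ for $u\in F$, and value zero elsewhere. It is unambiguous: intersect an unambiguous automaton for the entry with a deterministic automaton for $F$, and append a path reading $m$.

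Discard the zero series among these. For each of the others, take an unambiguous automaton with positive weights and no useless states. Since the series vanishes on the empty word, we may assume one initial state with no incoming edges and one final state with no outgoing edges, both of weight one. Create $r$ vertices, called *hubs*. Identify the initial state of automaton $(i,j)$ with hub $i$ and its final state with hub $j$. Call the resulting weighted graph $N$.

Cut a path between hubs at its visits to hubs. Its label becomes $u_1m\cdots u_km$ with all $u_l\in F$. Since $m$ is unbordered, the displayed occurrences of $m$ are the only ones. Also, every word ending in $m$ has exactly one such factorization. Since the nonzero $A(u_l)$ are monomial, the path is determined by its label and either of its end hubs. By (4),
$$N_{um}(i,j)=A(u)_{ij}\qquad\text{for all words }u\text{ and hubs }i,j. \tag{6}$$

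Every path extends, by paths of bounded length, to a path between hubs. This has three consequences.

- The graph has no diamond.
- It is strongly connected, by (6) and because the $A(u)$ span all matrices.
- A path labeled $w$ has weight at most $C\nu(w)$, by (4) and (6).

Moreover, $\nu(mum)\le C\sum_{i,j}N_{um}(i,j)$. So (1) shows that $\sum_xN_x$ has spectral radius at least one. Lemma 4.3 turns this graph into a presentation of $\nu$.

A path carrying a doubly transitive sequence is at a hub after every occurrence of $m$. The hub after one fixed occurrence determines the whole path, in both directions. So the degree is at most $r$, and (a) holds.

**The lower bound.** Let $N$ be any presentation of finite degree $d$. Take a word $w$ whose paths use only $d$ edges at some position, as in Section 3. Splitting the paths there writes $N_w$ as a sum of $d$ rank-one matrices. Hence $r\le\operatorname{rank}M_w\le\operatorname{rank}N_w\le d$. ∎

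In particular, a finite degree never exceeds the number of vertices of any presentation of $\nu$, even one with diamonds.

## 5 An Algorithm for the Degree

It is tempting to compute $r$ first and test a single word of that rank. However, rank questions about matrix products are undecidable in general (Paterson, 1970). Theorem 4.5 avoids this step. A failed test at *any* word proves that the degree is infinite, and a monomial marker certifies its own minimality.

> **Algorithm 1: Degree of a hidden Markov measure**
>
> **Input:** a presentation with real algebraic weights.
>
> 1. Compute $(\alpha,M,\beta)$ and $\kappa$.
> 2. Alternate between the following searches until one stops.
>    - **Obstruction.** Enumerate triples of words $(m,u,v)$ with $\nu(m)>0$. If $m$ fails (T1), or $u,v$ violate (T2) at $m$, output $\infty$.
>    - **Construction.** Enumerate unbordered words $m$ with $\nu(m)>0$, together with real algebraic rank factorizations of $M_m$. On finding a monomial marker, output $\operatorname{rank}M_m$ and the presentation built in Theorem 4.5.

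**Theorem 5.1 (Computing the Degree).** *Algorithm 1 halts on every input and outputs $\deg\nu$. When the degree is finite, it also outputs a presentation of that degree with real algebraic weights.*

*Proof.* Each candidate can be checked in finite time. Test (T1) is decidable by (F1) and (F2). An instance of (T2) is a matrix computation.

To check a marker, apply (F2) to the entry series of $A$. If they are all unambiguous, tracking signs along paths gives finite automata for the sets of words on which each entry is positive, negative or zero. The requirement that every $A(u)$ be zero or nonnegative monomial is then a decidable statement about regular languages.

If $\deg\nu=\infty$, Theorem 4.5 shows that the first search stops and the second cannot. If $\deg\nu<\infty$, the first cannot stop. The second does, because the proof of Theorem 4.5 provides an algebraic marker. Its rank is $r=\deg\nu$. The final construction uses only operations on automata and an eigenvector for the eigenvalue one, so it is effective and its weights are algebraic. ∎

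**Corollary 5.2 (Exact Observation Entropy).** *For algebraic input of finite degree, one can compute positive algebraic numbers $a_e,b_e$ such that $h(X)=-\sum_ea_e\log b_e$, a finite sum.*

*Proof.* In the output presentation, let $b_e$ be the weight of edge $e$ and $a_e$ its stationary frequency. The sum is $h(S)$, which equals $h(X)$ by Proposition 3.1. ∎

## 6 Validation on Examples

Three exact examples show that (a) every finite degree occurs, (b) test (T1) cannot be dropped, and (c) test (T2) cannot be dropped.

**(a) Observed increments.** Draw independent elements of $\mathbb Z/d\mathbb Z$ with distinct positive probabilities $t_i$, and observe their successive differences. The presentation $N_x(i,i+x)=t_{i+x}$ has no diamond. The matrix $N_0$ is diagonal with distinct entries, and $N_1$ is a weighted cycle. They generate the full matrix algebra, so we may take $M=N$. All these operators are invertible, and Theorem 4.5 gives $\deg\nu=d$. The case $d=2$ is Example 2.9 of Boyle and Petersen (2011).

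**(b) A renewal process.** Let
$$N_0=\begin{pmatrix}1/2&0\\0&1/3\end{pmatrix},\qquad N_1=\begin{pmatrix}1/2\\2/3\end{pmatrix}\begin{pmatrix}1/2&1/2\end{pmatrix}.$$
Again we may take $M=N$. Every word passes (T2), because its invertible matrices $A(u)$ are scalars or, in a suitable basis, powers of $N_0$.

At $m=1$ we have $A(0^k)=2^{-k-2}+3^{-k-1}$. Dividing by $A(0^k)$ gives infinitely many positive solutions of $z_1+z_2=1$. By (F3), the values $A(0^k)$ lie in no finitely generated group. So (T1) fails, and the degree is infinite.

**(c) Noisy sensors.** Consider a chain with transition matrix $\mathbb P$, observed through a matrix $\mathbb O$. Its presentation is $N_x=D_x\mathbb P$, where $D_x=\operatorname{diag}\mathbb O(x\mid\cdot)$.

**Corollary 6.1 (An Unavoidable Gap).** *Suppose $\mathbb P$ is irreducible, invertible and not a permutation matrix. Suppose the distributions $\mathbb O(\cdot\mid s)$ are strictly positive and pairwise distinct. Then every presentation of the observed process has $h(S)>h(X)$.*

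*Proof.* Distinct probability vectors are not proportional. So the positive diagonal matrices $N_xN_{x'}^{-1}=D_xD_{x'}^{-1}$ separate the coordinates, and so do their positive powers. The algebra generated by the $N_x$ thus contains all diagonal matrices and the irreducible matrix $\mathbb P$. It is the full algebra, and we may take $M=N$.

Suppose the degree is finite. Then (T2) at the empty word makes $G^\circ$ abelian, as in Theorem 4.5. This group contains powers of the separating diagonal matrices, so its common eigenlines are exactly the coordinate axes. By normality, $G$ permutes the axes. Hence $\mathbb P$ is monomial and stochastic, that is, a permutation matrix. This is a contradiction, and Proposition 3.1 completes the proof. ∎

In this family (T1) holds at every word, since the determinant is multiplicative.

## 7 Related Work

**Latent and observed entropy.** Zamboni et al. (2024) compare the entropies of state and observation distributions in a fixed model. We compare entropy rates over all models of a fixed process. The closest earlier result is that of Marcus et al. (1984), who showed that the degree can be infinite. Groups generated by periodic weights are classical invariants (Parry and Schmidt, 1984), and we claim no novelty for the easy direction of Theorem 4.4 or for Proposition 3.1. Our contributions are the converse direction, the value of the degree, and the algorithm.

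**Hidden Markov measures.** Minimal linear representations of these measures go back to Heller (1965), among others. Kitchens and Tuncel (1985) study measures described by finite semigroups. Boyle and Petersen (2011) explain how to decide whether a hidden Markov measure is itself Markov, which is a special case of degree one. Béal et al. (2026) give a recent account of the subject.

**Weighted automata and matrix groups.** The theorems of Bell and Smertnig (2021, 2023) are essential here, and our use of unit equations follows their example. They concern series with one accepting path per word. A presentation of finite degree generally has several paths per word, and must also be positive and strongly connected. Bernik (2005) and Puch and Smertnig (2024) relate arithmetic conditions on spectra to the structure of matrix groups. The latter also characterize finite ambiguity for automata with invertible matrices. Our operators may be singular, and Theorem 4.4 restricts only their spectral radii.

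Two further ideas are adapted from known ones. The use of idempotents and least ranks comes from the theory of unambiguous relations (Berstel et al., 2010). Part 3 of Lemma 4.1 is an entropy version of the martingale argument for contraction of random matrix products (Guivarc'h and Raugi, 1985).

## 8 Conclusions

Every hidden Markov process has latent models whose entropy is arbitrarily close to that of the observations. An exact model exists precisely when the periodic weights generate a finitely generated group. The degree is then the least nonzero rank of an observable operator. For algebraic probabilities, the degree and an optimal model are computable, which settles Problem 2.5 of Boyle and Petersen.

Our algorithm comes with no explicit bound on its running time or on the size of its output, and finding such bounds is a natural next step. We also do not claim that infinite degree rules out a closed formula for the entropy rate by some other route.

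## References

- M.-P. Béal, V. Jugé, E. Gilburg, J. Mairesse and D. Perrin. Sofic measures. arXiv:2604.11212, 2026.
- J. Bell and D. Smertnig. Noncommutative rational Pólya series. *Selecta Mathematica*, 2021.
- J. Bell and D. Smertnig. Computing the linear hull: deciding Deterministic? and Unambiguous? for weighted automata over fields. *LICS*, 2023.
- J. Bernik. On groups and semigroups of matrices with spectra in a finitely generated field. *Linear and Multilinear Algebra*, 2005.
- J. Berstel, D. Perrin and C. Reutenauer. *Codes and Automata*. Cambridge University Press, 2010.
- J. Berstel and C. Reutenauer. *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.
- D. Blackwell. The entropy of functions of finite-state Markov chains. *Transactions of the First Prague Conference on Information Theory*, 1957.
- A. Borel. *Linear Algebraic Groups*, second edition. Springer, 1991.
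- M. Boyle and K. Petersen. Hidden Markov processes in the context of symbolic dynamics. *LMS Lecture Note Series* 385, 2011. arXiv:0907.1858.
- J.-H. Evertse, H. P. Schlickewei and W. M. Schmidt. Linear equations in variables which lie in a multiplicative group. *Annals of Mathematics*, 2002.
- Y. Guivarc'h and A. Raugi. Frontière de Furstenberg, propriétés de contraction et théorèmes de convergence. *Zeitschrift für Wahrscheinlichkeitstheorie*, 1985.
- A. Heller. On stochastic processes derived from Markov chains. *Annals of Mathematical Statistics*, 1965.
- B. Kitchens and S. Tuncel. Finitary measures for subshifts of finite type and sofic systems. *Memoirs of the AMS*, 1985.
- D. Lind and B. Marcus. *An Introduction to Symbolic Dynamics and Coding*. Cambridge University Press, 1995.
- B. Marcus, K. Petersen and S. Williams. Transmission rates and factors of Markov chains. *Contemporary Mathematics* 26, 1984.
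- W. Parry and K. Schmidt. Natural coefficients and invariants for Markov-shifts. *Inventiones Mathematicae*, 1984.
- M. Paterson. Unsolvability in 3×3 matrices. *Studies in Applied Mathematics*, 1970.
- A. Puch and D. Smertnig. Factoring through monomial representations: arithmetic characterizations and ambiguity of weighted automata. Preprint, 2024.
- R. Zamboni, D. Cirino, M. Restelli and M. Mutti. The limits of pure exploration in POMDPs: when the observation entropy is enough. *Reinforcement Learning Conference*, 2024. arXiv:2406.12795.

## A Missing Proofs

*Proof of Proposition 3.1.* Labels are functions of edges, so
$$H(S_1^k)-H(X_1^k)=H(S_1^k\mid X_1^k)\ge0.$$
Without diamonds, a path is determined by its label and endpoints. The right side is then at most $2\log|\mathcal S|$, and the two rates agree.

Suppose there is a diamond of length $\ell$. Conditioning also on the vertices visited at multiples of $\ell$ makes the blocks independent. Hence
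$$H(S_1^{k\ell}\mid X_1^{k\ell})\ge k\,H(S_1^\ell\mid X_1^\ell,\text{ both end vertices}).$$
The diamond makes the last entropy positive, so $h(S)>h(X)$.

For the infimum, start from any presentation and take $\ell$ coprime to the period of its graph. Keep the vertices $\mathcal S$ and remove the edges. For each $(s,w,s')$ with $|w|=\ell$ and $N_w(s,s')>0$, add a new path from $s$ to $s'$ labeled $w$. Give its first edge weight $N_w(s,s')$ and its other edges weight one.

The new graph is strongly connected. Given the phase of its walk modulo $\ell$, the labels have law $\nu$, so it presents $\nu$. Apart from its two ends, a path is determined by its label, its phase, and one vertex of $\mathcal S$ every $\ell$ steps. The gap is therefore at most $(\log|\mathcal S|)/\ell$, which tends to zero. ∎

**Lemma A.1.** *There is an unbordered word $m$ with $\nu(m)>0$ and $\operatorname{rank}M_m=r$.*

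*Proof.* Take a block of a periodic sequence whose length is the least period. Its lexicographically least rotation is a Lyndon word, and Lyndon words are unbordered.

If $\nu$ is carried by one periodic orbit, this word determines both past and future. By (2) it has rank one, and we are done.

Otherwise the support of $\nu$ is infinite. Let $m_0$ have rank $r$, and choose $z=m_0um_0$ with $\nu(z)>0$. Only finitely many sequences have a period at most $|z|$, so some word $z'$ of positive probability has no such period. Take a closed path in a presentation whose label contains both $z$ and $z'$.

Repeating this label gives a sequence with least period greater than $|z|$. Cut it into copies of its Lyndon word $m$. At most one cut falls inside a given occurrence of $z$, so $m$ contains a copy of $m_0$. Thus $\nu(m)>0$ and $\operatorname{rank}M_m\le r$, with equality by minimality. ∎
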